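\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fX}{\mathcal{X}}
\newcommand{\fG}{\mathcal{G}}
\newcommand{\fD}{\mathcal{D}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\va}{\boldsymbol{a}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{frontmatter}

\title{The Exact Approximation Order of DeepONet with Shallow Branch Networks for Semilinear Elliptic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under general stability assumptions, the known error bounds for DeepONet decay like a power of $1/\log N$ in the size $N$ of the branch networks. We determine the exact order for a specific equation when the branch networks have one hidden layer. Consider $-\Delta u+|u|^{r-1}u=f$ on $[0,1]^d$, where $r\ge2$ is not an odd integer and $f$ lies in a ball of $H^s$, with $s>d/2$ and $s\ge d-2$. The best worst-case error is bounded above and below by constant multiples of $(\log N)^{-\kappa r}$, where $\kappa=1+2(s+2)/d$. The upper bound holds in $H^2$ for ReLU branch networks. The lower bound holds already in $L^1$, for arbitrary continuous activations, weights, sensors and trunk networks. With $L$ hidden layers the exponent $\kappa r^L$ is attainable, so a second hidden layer strictly improves the order.
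\end{abstract}

\end{frontmatter}

\section{Introduction}

Operator learning replaces the repeated numerical solution of a partial differential equation (PDE) by one network that maps the data to the solution. A widely used architecture is DeepONet \citep{lu},
\begin{equation}\label{don}
\fG(f)(y)=\sum_{i=1}^p\underbrace{\mathcal B_i(\fD f)}_{\text{branch}}\,\underbrace{\mathcal T_i(y)}_{\text{trunk}},\qquad \fD f=(f(x_1),\dots,f(x_m)).
\end{equation}
In the original form of \citet{chen}, each branch network has one hidden layer. When \eqref{don} is trained on the residual of a second-order equation \citep{wang}, its error is naturally measured in $H^2$.

\citet{yang} estimated this error for Lipschitz stable equations with sources in a ball of $H^s$. Branch networks of size $N$ give the bound $O\bigl((\frac{\log\log N}{\lambda\log N})^{a}\bigr)$ with an exponent $a<s/d$. Here $\lambda=1$ for one hidden layer, and $\lambda$ approaches $2$ for very deep networks. Logarithmic rates cannot be avoided for general Lipschitz operators \citep{ls}, but the hard operators are constructed for that purpose and are not known to come from a PDE. This leads to our first question.

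\textbf{Q1:} For a given well-posed PDE, how far can the rate of shallow branch networks be improved?

We answer it for the problem
\begin{equation}\label{pde}
\fL u:=-\Delta u+g(u)=f\ \text{ in }\Omega=[0,1]^d,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
where $g$ is a non-polynomial power of degree $r\ge2$. The optimal error has the exact order
\[
(\log N)^{-\kappa r},\qquad \kappa=1+\frac{2(s+2)}d .
\]
For example, the order for $-u''+u|u|=f$ is $(\log N)^{-(4s+10)}$.

The exponent has a simple interpretation. With $e^{O(n)}$ neurons one can locate the solution to within $\delta=n^{-(s+2)/d}$. On a neighborhood of that size, the solution is an affine function of $f$ plus a remainder of size $\delta^2$. The inner weights read the affine part at no cost. The remainder can be resolved to relative accuracy $1/n$, and no better. Hence the argument of $g$ is resolved on the scale $h=\delta^2/n=n^{-\kappa}$, and the error is $h^r$.

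In the bound of \citet{yang}, depth changes only a constant factor, and the comparison is between two upper bounds.

\textbf{Q2:} Does the depth of the branch networks change the order of the error?

It does, starting with the second hidden layer. We obtain the exponent $\kappa r^L$ with $L$ hidden layers, while $\kappa r$ is optimal for one.

\subsection{Contributions and Organization of the Paper}
Section~\ref{prelim} fixes the notation and the assumptions. Section~\ref{upper} gives the upper bound, which holds for every nondecreasing nonlinearity of class $C^r$. Section~\ref{lower} gives the matching lower bound and its consequence for the physics-informed loss. The longer proofs are in the appendices.

\subsection{Related works}
\textbf{Function Learning:} Exponential lower bounds for one hidden layer are due to \citet{es} and, for functions of an inner product, to \citet{daniely}. \citet{ses} transferred such bounds to a function with a single kink, and \citet{srv} obtained them by embedding a Boolean inner product. The bounds of \citet{daniely} and \citet{srv} restrict the weights, and the other two use heavy-tailed measures. Our upper bound uses the sampling argument of \citet{barron}. Products of Fourier expansions were used to flatten compositions by \citet{venturi}, and to treat single solutions of nonlinear PDEs by \citet{marwah}.

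\textbf{Operator Learning:} For general Lipschitz operators, logarithmic upper and lower bounds appear in \citet{liu}, \citet{ls}, \citet{lanthaler} and \citet{ws}. For semilinear equations, networks of growing depth reach algebraic rates by unrolling a fixed-point iteration \citep{furuya,schaeffer}. The lower bounds of \citet{schaeffer} are algebraic and concern families of equations, with weights depending continuously on the equation. We know of no published result that gives the exact logarithmic order for the solution operator of one fixed equation.

\textbf{Boolean Complexity:} \citet{paturi} showed that the majority function has linear approximate degree, and \citet{razborov} proved the corresponding bound for matrices. Lemma~\ref{lift} is a version of the pattern matrix method of \citet{sherstov}. The PDE produces sums whose weights are functions rather than equal numbers, so the usual symmetrization is not available. We replace it by a rotation argument. That argument is related to the spectral degree bound of \citet{aaronson}, and its test vectors are modelled on the squeezed spin states of \citet{kitagawa}.

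\section{Preliminaries}\label{prelim}
\subsection{Notations}
\textbf{1}. We write $t_\pm=\max\{\pm t,0\}$, $\sigma_1(t)=t_+$ and $\sigma_2(t)=t_+^2$. A $\sigma_i$-NN is a network with activation $\sigma_i$. A ridge function is a continuous function of one linear functional.

\textbf{2}. Throughout, $r\ge2$ is real and $k=\lceil r\rceil$. A map is of class $C^r$ if its derivative of order $k-1$ is locally H\"older continuous with exponent $r-k+1\in(0,1]$.

\textbf{3}. The input set is $\fX=\{f\in H^s(\T^d):\|f\|_{H^s}\le M\}$, where $M>0$. The solution of \eqref{pde} is $u_f$.

\textbf{4}. The letter $n$ denotes a large integer, and
\[
\delta=n^{-(s+2)/d},\qquad h=\delta^2/n=n^{-\kappa}.
\]
Positive constants $c,C$ may change between lines. They may depend on $d,s,M,r,g$ and on a fixed depth $L$, but not on $n$ or $N$. The symbol $o(1)$ refers to $n\to\infty$.

\subsection{The equation and its local expansion}
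\begin{assumption}\label{A1}
We have $s>d/2$ and $s\ge d-2$. The function $g$ is nondecreasing and of class $C^r$, and $g(0)=0$.
\end{assumption}

The condition $s\ge d-2$ says that $\delta^3\le h$. For $d\le8$ it follows from the condition $s>2+d/2$ in \citet{yang}.

For bounded $b\ge0$, let $K_b=(-\Delta+b)^{-1}$ with Dirichlet conditions, and let $K=K_0$. We use the following standard facts \citep{gt,grisvard}. The operator $K_b$ has a Green's function that is positive and continuous at pairs of distinct interior points, and
\begin{equation}\label{K}
\|K_bw\|_\infty\le\tfrac18\|w\|_\infty,\quad \|K_bw\|_{H^2}\le C\|w\|_{L^2},\quad K-K_b=K_bbK=KbK_b,
\end{equation}
where $C$ depends on $\|b\|_\infty$. For bounded $f$, problem \eqref{pde} has a unique bounded solution in $H^2\cap H^1_0$, and $\|u_f\|_\infty\le\|f\|_\infty/8$. By odd reflection and $W^{2,p}$ estimates, $u_f$ is Lipschitz on $\Omega$, uniformly over bounded sets of $f$.

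\begin{lemma}\label{expand}
Let $f,f_0$ lie in a bounded subset of $L^\infty(\Omega)$. Put $u_0=u_{f_0}$, $b=g'(u_0)$, $v=K_b(f-f_0)$ and
\[
R_y(t)=g(u_0(y)+t)-g(u_0(y))-b(y)t,\qquad R(v)(y)=R_y(v(y)).
\]
Then
\begin{itemize}
\item[(i)] $\|u_f-u_0\|_{H^2}\le C\|f-f_0\|_{L^2}$;
\item[(ii)] $\|u_f-u_0\|_\infty\asymp\|K(f-f_0)\|_\infty\asymp\|v\|_\infty$;
\item[(iii)] $\|u_f-u_0-v+K_bR(v)\|_\infty\le C\|v\|_\infty^3$.
\end{itemize}
\end{lemma}
\begin{proof}
The difference $e=u_f-u_0$ equals $K_{\tilde b}(f-f_0)$, where $\tilde b\ge0$ is a bounded difference quotient of $g$. So (i) and (ii) follow from \eqref{K}. We also have $e=v-K_bR(e)$, with $|R_y(t)|\le Ct^2$ and $|R_y'(t)|\le C|t|$ for bounded $t$. Hence $\|e-v\|_\infty\le C\|v\|_\infty^2$ and $\|R(e)-R(v)\|_\infty\le C\|v\|_\infty^3$.
\end{proof}

\begin{remark}\label{hyp}
We may make $g$ globally Lipschitz by changing it outside a large interval, without changing $u_f$ for $f\in\fX$. Conditions (i) and (iii) of Assumption~1 in \citet{yang} then hold. For $d=1$, condition (ii) holds in $W^{3,\infty}$, because $u'''=g'(u)u'-f'$. Our lower bound therefore applies to equations that satisfy all of that assumption.
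\end{remark}

\section{Upper Bound for the Approximation Error}\label{upper}

The proof has three steps. We cut the input set into cells, represent the solution on each cell by a Fourier integral in the input, and convert Fourier integrals into neurons.

\begin{theorem}\label{thmU}
Let Assumption~\ref{A1} hold and fix $L\ge1$. For all large $N$ there is a DeepONet \eqref{don} such that
\[
\sup_{f\in\fX}\|u_f-\fG(f)\|_{H^2(\Omega)}\le C(\log N)^{-\kappa r^L}.
\]
Its branch networks are $\sigma_1$-NNs with $L$ hidden layers and at most $N$ parameters in total. Its trunk networks are $\sigma_2$-NNs. Their size and the numbers $p$ and $m$ are at most $(\log N)^C$.
\end{theorem}

\begin{remark}\label{logdepth}
With $O(\log N)$ hidden layers and total size $N$, the error is $O(N^{-c})$. This is the known unrolling argument \citep{furuya,schaeffer}, and we include it at the end of \ref{appU} for comparison.
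\end{remark}

\subsection{Localization of the input}
Take the sensors on a uniform periodic grid with an odd number of points in each direction. The trigonometric interpolant $\tilde f$ satisfies $\|f-\tilde f\|_{H^t}\le Cm^{-(s-t)/d}\|f\|_{H^s}$ for $0\le t\le s$ \citep{cq}. Choose $m\le n^C$ so that $\|f-\tilde f\|_{L^2}\le h^{r^L}$ on $\fX$. By Lemma~\ref{expand}(i), it suffices to treat the set $\fX'$ of these interpolants, which is bounded in $H^s$.

A \emph{feature map} is a map $\vz:\fX'\to\R^D$ whose first $m$ coordinates are $\fD f$, with $D\le n^C$ and $|\vz|\le n^C$. It will be the input of a hidden layer. For $Y\subset\fX'$ and $F:Y\to\mathbb C$, define
\[
\|F\|_{A(Y)}=\inf\Bigl\{\int(1+e^{-n}|\omega|)\dd|\mu|(\omega):\ F(f)=\int e^{\I\omega\cdot\vz(f)}\dd\mu(\omega)\ \text{ on }Y\Bigr\}.
\]
This norm has three properties.
\begin{itemize}
\item[(A1)] It is submultiplicative, because its weight is.
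\item[(A2)] Its closed balls are closed under pointwise limits of sequences, by Prokhorov's theorem. Hence $\|e^F\|_A\le e^{\|F\|_A}$. Also, by Riemann sums, $\|\int F_y\dd\rho(y)\|_A\le|\rho|(\Omega)\sup_y\|F_y\|_A$ whenever $y\mapsto F_y(f)$ is continuous for each $f$. This applies in particular to $K_b$.
\item[(A3)] If $\ell$ is a real affine function of $\vz$ with gradient at most $n^C$, then $\|e^{\I\ell}\|_A\le2$ and $\|\varphi(\ell)\|_A\le C\|\varphi\|_{H^2(\R)}$ for large $n$, by Fourier inversion.
\end{itemize}
Property (A3) covers every linear functional bounded by $n^C\|f\|_{H^s}$, since $\|f\|_{H^s}\le Cm^{s/d}|\fD f|$ for the interpolants.

\begin{proposition}\label{partition}
There are finitely many functions $\pi_\nu:\fX'\to[0,1]$ with $\sum_\nu\pi_\nu=1$ and $\sum_\nu\|\pi_\nu\|_{A(\fX')}\le e^{Cn}$, such that $\|K(f-f')\|_\infty\le C\delta$ for all $f,f'$ in the same cell $Y_\nu=\{\pi_\nu>0\}$.
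\end{proposition}

The number of cells agrees with the entropy estimate of \citet{bs}. What we need in addition is the bound on the norms.

\subsection{Approximation of the nonlinearity on a cell}
Let $\eta\le\delta$ be a fixed negative power of $n$. An \emph{$\eta$-predictor} on a cell $Y$ is a family of real functions $\bar u_f\in C(\Omega)$, $f\in Y$, such that $\|\bar u_f-u_f\|_\infty\le C\eta$ and
\[
\|\bar u(y)\|_{A(Y)}+\|e^{\I\lambda\bar u(y)}\|_{A(Y)}\le e^{Cn}\qquad(y\in\Omega,\ |\lambda|\le1/\eta).
\]
Here $\bar u(y)$ denotes the function $f\mapsto\bar u_f(y)$. All constants are uniform over the cells.

\begin{lemma}\label{first}
For the feature map $\vz=\fD f$, every cell has an $h$-predictor.
\end{lemma}
\begin{proof}
Fix $f_0$ in the cell and put $\bar u_f=u_0+v-K_bR(v)$, in the notation of Lemma~\ref{expand}. Since $\|v\|_\infty\le C\delta$, the error is $O(\delta^3)=O(h)$. On the cell, $R_y(v(y))=\delta^2\varphi_y(v(y)/\delta)$, where $\varphi_y(t)$ is $\delta^{-2}R_y(\delta t)$ times a fixed smooth cutoff. As $g'$ is locally Lipschitz, $\|\varphi_y\|_{H^2}\le C$. By (A2) and (A3), $\|K_bR(v)(y)\|_A\le C\delta^2$ and $\|\bar u(y)\|_A\le C$. Since $u_0(y)+v(y)$ is affine in $f$, for $|\lambda|\le1/h$ we get
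\[
\|e^{\I\lambda\bar u(y)}\|_A\le2e^{C\delta^2/h}=2e^{Cn}.\qedhere
\]
\end{proof}

\begin{proposition}\label{correct}
If every cell has an $\eta$-predictor, then there are real functions $F_f\in C(\Omega)$, $f\in\fX'$, with
\[
\|F_f-g(u_f)\|_\infty\le C\eta^r,\qquad \sup_{y\in\Omega}\|F(y)\|_{A(\fX')}\le e^{Cn}.
\]
\end{proposition}

\subsection{From Fourier integrals to neurons}
\begin{lemma}\label{sample}
A real function $F$ with $\|F\|_{A(\fX')}\le e^{Cn}$ is uniformly within $e^{-n}$ of a $\sigma_1$-NN in $\vz$ with one hidden layer and $e^{O(n)}$ neurons.
\end{lemma}
\begin{proof}
Taking real parts gives $F=B\,\E[\cos(\omega\cdot\vz+\vartheta)/(1+|\omega|)]$ for a random pair $(\omega,\vartheta)$ and a number $0\le B\le e^{O(n)}$. The integrand is bounded by $1$ and is $1$-Lipschitz in $\vz$. Put $\varepsilon=e^{-n}/(4B+4)$. Apply Hoeffding's inequality on an $\varepsilon$-net of the ball $|\vz|\le n^C$. It shows that some average of $CD\varepsilon^{-2}\log(3n^C/\varepsilon)$ samples is uniformly within $3\varepsilon$ of the expectation. Each sample is a ridge function, and piecewise linear interpolation approximates it within $\varepsilon$ by $O(n^C/\varepsilon)$ neurons.
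\end{proof}

The first hidden layer thus reaches the accuracy $h^r$. Its output is a predictor for the second layer, which reaches $h^{r^2}$, and so on. The details are in \ref{appU}.

\section{Lower Bound for the Approximation Error}\label{lower}

\begin{assumption}\label{A2}
We have $g(t)=\gamma_+t_+^r-\gamma_-t_-^r$ with $\gamma_\pm\ge0$, and $g$ is not a polynomial.
\end{assumption}

This covers $t_+^r$ for all $r\ge2$, and $|t|^{r-1}t$ unless $r$ is an odd integer. Replacing $(u,f)$ by $(-u,-f)$ if necessary, we assume that $\gamma_+>0$.

\begin{theorem}\label{thmL}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $N\ge2$, and let
\begin{equation}\label{ridge}
\fG(f)=\sum_{i=1}^N\varsigma_i(\ell_i(f))\,t_i,
\end{equation}
where the $\varsigma_i:\R\to\R$ are continuous, the $\ell_i$ are linear functionals, and $t_i\in L^1(\Omega)$. Then
\[
\sup_{f\in\fX}\|u_f-\fG(f)\|_{L^1(\Omega)}\ge c(\log N)^{-\kappa r},
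\]
where $c>0$ depends only on $d,s,M$ and $g$.
\end{theorem}

A DeepONet whose branch networks have one hidden layer and fewer than $N$ neurons in total has the form \eqref{ridge}, whatever its sensors and trunk networks. Let $E_L(N)$ be the infimum of the worst-case $H^2$ error over DeepONets whose branch networks are $\sigma_1$-NNs with $L$ hidden layers and at most $N$ parameters in total. The two theorems answer Q1 and Q2.

\begin{corollary}
Under Assumptions~\ref{A1} and~\ref{A2}, for all large $N$,
\[
E_1(N)\asymp(\log N)^{-\kappa r},\qquad E_2(N)\le C\,E_1(N)^r .
\]
With one hidden layer, the least size that gives accuracy $\varepsilon$ has logarithm $\asymp\varepsilon^{-1/(\kappa r)}$.
\end{corollary}

\begin{remark}
The same order governs the worst-case physics-informed loss. Make $g$ globally Lipschitz as in Remark~\ref{hyp}. For $w\in H^2(\Omega)$, put $e=w-u_f$ and $\mathcal E=\|\fL w-f\|_{L^2(\Omega)}^2+\|w\|_{L^2(\partial\Omega)}^2$. Then $(-\Delta+b)e=\fL w-f$ for a bounded $b\ge0$. Testing with $K_be$ and using the trace theorem gives $c\|e\|_{L^2}^2\le\mathcal E\le C\|e\|_{H^2}^2$. So with one hidden layer, the optimal value of $\sup_{f\in\fX}\mathcal E$ has the order $(\log N)^{-2\kappa r}$.
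\end{remark}

To prove Theorem~\ref{thmL}, we extract a matrix from the solution operator. An accurate shallow network yields a low-rank approximation of this matrix, and we show that no such approximation exists.

\subsection{From the operator to a matrix}
The $k$-th difference of $g$ is
\[
\Theta(\tau)=\sum_{j=0}^k(-1)^{k-j}\binom kj g(\tau+j)=\int_{[0,1]^k}g^{(k)}(\tau+t_1+\dots+t_k)\dd t .
\]
It is continuous, and it is bounded because $r\le k$. For smooth $\chi$ and $w_*$ supported in the interior of $\Omega$, define
\begin{equation}\label{Phi}
\Phi(f)=h^{-r}\sum_{j=0}^k(-1)^{k-j}\binom kj\int_\Omega u_{f+jhw_*}\,\Delta\chi\dd y .
\end{equation}

\begin{proposition}\label{embed}
There are a cube $J\subset\Omega$, a smooth probability density $\chi$ supported in $J$, and functions $w_*$ and $f_0$, all independent of $n$, with the following property. For large $n$ there are functions $w_\alpha$, indexed by $\alpha\in\{0,\pm1\}^{2n}$, and functions $a_1,\dots,a_{2n}$ on $J$ such that:
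\begin{itemize}
\item[(i)] $\|f_0\|_{H^s}\le M/2$, $\|w_\alpha\|_{H^s}\le M/8$, and the $w_\alpha$ span a space of dimension at most $4n$;
\item[(ii)] the solution $u_{\alpha,\beta}$ with source $f_{\alpha,\beta}=f_0+w_\alpha+w_{-\beta}$ satisfies
\[
u_{\alpha,\beta}/h=\sum_{i}\alpha_i\beta_ia_i+O(1)\quad\text{on }J;
\]
\item[(iii)] $a_i\ge c$ and $a_i=\sum_{l\ge1}a_{il}e_l$ on $J$, for fixed real functions $|e_l|\le1$ and real coefficients $|a_{il}|\le Cl^{-4}$;
\item[(iv)] $\Phi(f_{\alpha,\beta})=\int\chi\,\Theta(u_{\alpha,\beta}/h)\dd y+o(1)$, uniformly in $\alpha$ and $\beta$.
\end{itemize}
\end{proposition}

The construction uses $g$ in two places. Where the solution is positive, the curvature of $g$ multiplies the bits. On $J$, where the solution is close to zero, the singularity of $g$ detects their weighted sum.

We write $\mathbf M$ for the matrix with entries $\Phi(f_{\alpha,\beta})$, where $\alpha\in\{\pm1\}^{2n}$ and $\beta\in\{0,\pm1\}^{2n}$. By (iv), its entries are bounded uniformly in $n$.

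\subsection{From neurons to rank}
The next lemma is the reason that no bound on the weights is needed.

\begin{lemma}\label{smooth}
Let $F$ be $B$-Lipschitz on the unit ball of $\R^D$ and uniformly within $\varepsilon$ of a sum of $N$ ridge functions. For every integer $q\ge1$, it is uniformly within $\varepsilon+B\sqrt{2D/q}$ of a sum of $N$ polynomial ridge functions of degree at most $q$.
\end{lemma}
\begin{proof}
Regard functions on the ball as functions on the sphere $S^D\subset\R^{D+1}$ that do not depend on the last coordinate. Let $QF(x)$ be the average of $F(x')$ with density proportional to $(1+x\cdot x')^q$. Under this density, $|x-x'|^2/4$ has the distribution $\mathrm{Beta}(D/2,D/2+q)$. So $\E|x-x'|^2=2D/(D+q)$, and $\|QF-F\|_\infty\le B\sqrt{2D/q}$.

The operator $Q$ is a contraction in the uniform norm, commutes with orthogonal maps, and produces polynomials of degree at most $q$. It therefore maps a function of $a\cdot x$ to a polynomial of degree at most $q$ in $a\cdot x$. Apply it to the given sum.
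\end{proof}

\begin{proposition}\label{lowrank}
If a map \eqref{ridge} has $L^1$ error at most $\varepsilon h^r$ on $\fX$, then $\mathbf M$ is entrywise within $C\varepsilon+o(1)$ of a matrix of rank at most $Nn^C$.
\end{proposition}
\begin{proof}
Consider the $H^s$ ball of radius $M/4$ about $f_0$ in the affine space $f_0+\operatorname{span}\{w_\alpha\}$. It is a Euclidean ball of dimension at most $4n$ that contains every $f_{\alpha,\beta}$. For large $n$, its translates by $jhw_*$, $0\le j\le k$, lie in $\fX$. Substituting $\fG$ into \eqref{Phi} shows that $\Phi$ is within $C\varepsilon$ of a sum of $N$ ridge functions on this ball. By Lemma~\ref{expand}(i), $\Phi$ is $Ch^{-r}$-Lipschitz there.

Apply Lemma~\ref{smooth} with $q=\lceil n^2h^{-2r}\rceil$. A polynomial of degree $q$ in $\ell(w_\alpha)+\ell(w_{-\beta})$ defines a matrix of rank at most $q+1$.
\end{proof}

\subsection{From rank to degree}
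For $S\subset\{1,\dots,2n\}$ and $\xi\in\{\pm1\}^S$, let $\xi\alpha$ be the vector with entries $\xi_i\alpha_i$ on $S$ and $0$ elsewhere. The symbol $\E_\alpha$ denotes the uniform average over $\{\pm1\}^{2n}$.

\begin{lemma}\label{lift}
Let $\mathbf W$ be a real matrix indexed like $\mathbf M$, with entries bounded by $B$, and let $q\ge0$ be an integer. There is a set $S$ of size $n$ such that $\xi\mapsto\E_\alpha\mathbf W(\alpha,\xi\alpha)$ is uniformly within $B(2^{-q}\rank\mathbf W)^{1/2}$ of a polynomial of degree at most $q$.
\end{lemma}

For independent unbiased signs, $\sum_i\xi_ia_i$ fluctuates on the scale $\sqrt n$. The exact exponent requires measures under which it fluctuates on a bounded scale.

\begin{lemma}\label{squeeze}
Let $|S|=n$ and $\bar a=\frac1n\sum_{i\in S}a_i$. For every sufficiently large constant $\Lambda$ there are probability measures $\mathbb P_\theta$ on $\{\pm1\}^S$, $\theta\in\R$, such that:
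\begin{itemize}
\item[(i)] for every polynomial $P$, the function $\theta\mapsto\E_\theta P$ is a trigonometric polynomial of degree at most $\deg P$;
\item[(ii)] with $\tau=n\sin\theta$ and a constant $C$ independent of $\Lambda$, $S$ and $\theta$,
\[
\Bigl(\E_\theta\Bigl\|\sum_{i\in S}\xi_ia_i-\tau\bar a\Bigr\|_{L^\infty(J)}^2\Bigr)^{1/2}\le C\Bigl(\Lambda+\frac{|\tau|}\Lambda\Bigr).
\]
\end{itemize}
\end{lemma}

\begin{proposition}\label{highrank}
There are $\varepsilon_0,c>0$ such that, for large $n$, every real matrix $\mathbf W$ that is entrywise within $\varepsilon_0$ of $\mathbf M$ has rank at least $e^{cn}$.
\end{proposition}
\begin{proof}
Put $G(\xi)=\E_\alpha\int\chi\,\Theta(u_{\alpha,\xi\alpha}/h)\dd y$, so that $|G|\le C$. Let $\varepsilon_0\le1$. Lemma~\ref{lift} and Proposition~\ref{embed}(iv) give a set $S$ and a polynomial $P$ with
\[
\|P-G\|_\infty\le3\varepsilon_0,\qquad \deg P\le\log_2\bigl(C(1+\rank\mathbf W)/\varepsilon_0^2\bigr).
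\]
Let $\tau_+=\Lambda^2$, $\tau_-=-\Lambda^4$ and $\theta_\pm=\arcsin(\tau_\pm/n)$, where $\Lambda$ is a large constant. We have $c\le\bar a\le C$ on $J$. By Lemma~\ref{squeeze}(ii), Chebyshev's inequality and Proposition~\ref{embed}(ii), the event
\[
c\le\frac{u_{\alpha,\xi\alpha}}{h\tau_\pm}\le C\quad\text{on $J$, for every }\alpha
\]
has $\mathbb P_{\theta_\pm}$-probability at least $1-C\Lambda^{-2}$. The constants here do not depend on $\Lambda$.

If $r$ is an integer, then $G=g^{(r)}(\pm1)$ on the respective events. These two values differ because $g$ is not a polynomial. If $r$ is not an integer, then $G\ge c\Lambda^{2(r-k)}$ on the first event and $|G|\le C\Lambda^{4(r-k)}$ on the second. In both cases, for large $\Lambda$,
\[
|\E_{\theta_+}G-\E_{\theta_-}G|\ge c\Lambda^{2(r-k)}-C\Lambda^{-2}.
\]
Since $r-k>-1$, we can fix $\Lambda$, and then $\varepsilon_0$, so that the right side is at least $7\varepsilon_0$. Lemma~\ref{squeeze}(i) and Bernstein's inequality for trigonometric polynomials give
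\[
\varepsilon_0\le|\E_{\theta_+}P-\E_{\theta_-}P|\le\deg P\cdot\|P\|_\infty\,|\theta_+-\theta_-|\le C\Lambda^4\deg P/n .
\]
Hence $\deg P\ge cn$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmL}]
Fix $\varepsilon>0$ so small that the term $C\varepsilon$ in Proposition~\ref{lowrank} is at most $\varepsilon_0/2$. If the error is at most $\varepsilon h^r$ and $n$ is large, then Propositions~\ref{lowrank} and~\ref{highrank} give $Nn^C\ge e^{cn}$. This is false for $n=\lceil C'\log N\rceil$ with $C'$ large. For that $n$, the error exceeds $\varepsilon n^{-\kappa r}$.
\end{proof}

\section{Conclusion}
For semilinear elliptic equations with a non-polynomial power nonlinearity, DeepONet with one hidden branch layer converges at exactly the order $(\log N)^{-\kappa r}$. The shallow rate of \citet{yang} can therefore be improved on these equations, but it remains logarithmic, even for a two-point boundary value problem. Depth matters more than that bound suggests: one further hidden layer multiplies the exponent by at least $r$.

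We have no matching lower bound for $L\ge2$. The ranges $1\le r<2$ and $s<d-2$ also remain open. Finally, our lower bound is a worst-case statement, and the order of the loss averaged over a given input distribution may be different.

\appendix
\section{Proofs of the Upper Bound}\label{appU}

\subsection{Proof of Proposition~\ref{partition}}
\emph{Coordinates.} Split $f=\sum_jf^{(j)}$, where $f^{(0)}$ is the mean and, for $1\le j\le C\log n$, the part $f^{(j)}$ contains the frequencies of maximum norm in $[2^{j-1},2^j)$. Put $V_0=f^{(0)}$. For $j\ge1$, let $V_j$ be the periodic mean-zero solution of $-\Delta V_j=f^{(j)}$. Then $\|V_j\|_{L^2}\le C2^{-j(s+2)}$ on $\fX'$. The maximum principle gives $\|Kf^{(j)}\|_\infty\le2\|V_j\|_\infty$.

Take a uniform grid $G_j$ with $T_j\asymp2^{jd}$ points. If the implied constant is large, then $\|V_j\|_\infty\le2\max_{G_j}|V_j|$ by Bernstein's inequality, and the grid mean of $V_j^2$ equals $\|V_j\|_{L^2}^2$. Choose $j_0$ with $2^{j_0d}\asymp n$, and define the linear functionals
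\[
\ell_{j,x}(f)=\delta^{-1}2^{|j-j_0|}V_j(x),\qquad x\in G_j .
\]
With $\theta_j=2^{|j-j_0|-(j-j_0)(s+2)}$, we have for $f,f'\in\fX'$
\begin{equation}\label{coord}
\|K(f-f')\|_\infty\le12\delta\max_{j,x}|\ell_{j,x}(f-f')|,\qquad \sum_{x\in G_j}\ell_{j,x}(f)^2\le C_1T_j\theta_j^2 .
\end{equation}

\emph{The partition.} Let $\psi\ge0$ be smooth and supported in $[-\frac34,\frac34]$, with $\sum_{i\in\mathbb Z}\psi(t-i)=1$. For an integer vector $\nu=(\nu_{j,x})$, put
\[
\pi_\nu=\prod_{j,x}\psi(\ell_{j,x}-\nu_{j,x}),\qquad \rho_\nu=\prod_{\nu_{j,x}\ne0}\psi(\ell_{j,x}-\nu_{j,x}).
\]
The $\pi_\nu$ sum to $1$, and \eqref{coord} gives the diameter bound for the cells. Let $|\nu|_0$ be the number of nonzero entries of $\nu$. By (A1) and (A3), $\|\rho_\nu\|_A\le C_0^{|\nu|_0}$.

If $i\ne0$ and $\psi(t-i)\ne0$, then $|i|\le4|t|$. Hence $\rho_\nu$ and $\pi_\nu$ vanish on $\fX'$ unless
\[
\sum_x\nu_{j,x}^2\le B_j:=16C_1T_j\theta_j^2\quad\text{for every }j.
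\]
Call such a vector admissible. In each factor of $\pi_\nu$ with $\nu_{j,x}=0$, substitute $\psi(t)=1-\sum_{i\ne0}\psi(t-i)$. This writes $\pi_\nu$ as a signed sum of the $\rho_{\nu'}$ for which $\nu'$ agrees with $\nu$ on the support of $\nu$. A given $\nu'$ occurs for $2^{|\nu'|_0}$ vectors $\nu$. Therefore, for any numbers $\lambda_j>0$,
\[
\sum_\nu\|\pi_\nu\|_A\le\sum_{\nu'\text{ admissible}}(2C_0)^{|\nu'|_0}\le\prod_je^{\lambda_jB_j}\Bigl(1+2C_0\sum_{i\ne0}e^{-\lambda_ji^2}\Bigr)^{T_j}.
\]

\emph{The count.} For $j=j_0-l$ with $l\ge0$, take $\lambda_j=\theta_j^{-2}$. The logarithm of the $j$-th factor is then at most $Cn2^{-ld}(1+l)$. For $j=j_0+l$ with $l\ge1$, take $\lambda_j=1+dl$. Since $s>d/2$, we have $B_j\le Cn4^{-l}$, so the logarithm is at most $Cn\bigl(l4^{-l}+(2/e)^{dl}\bigr)$. These bounds sum to $O(n)$.\qed

\subsection{Proof of Proposition~\ref{correct}}
All arguments of $g$ below lie in a fixed bounded interval. Multiply $g$ by a smooth cutoff equal to $1$ near that interval. Convolve the result with $\eta^{-1}\varrho(\cdot/\eta)$, where $\hat\varrho$ is smooth, real, even, supported in $[-1,1]$ and equal to $1$ near $0$. This gives a real function $g_\eta$ with bounded $C^r$ norm, and $|g-g_\eta|\le C\eta^r$ on the interval. Each derivative $g_\eta^{(i)}$ with $i<k$ is the Fourier integral of a measure on $[-1/\eta,1/\eta]$ of total variation at most $n^C$.

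Fix a cell $Y_\nu$, its predictor $\bar u$ and a point $f_0\in Y_\nu$. Put $b=g'(u_{f_0})$. By (A2) and the definition of a predictor, $\|g_\eta^{(i)}(\bar u(y))\|_{A(Y_\nu)}\le e^{Cn}$. Define
\[
Q(U)=\sum_{i<k}\frac{g_\eta^{(i)}(\bar u)}{i!}(U-\bar u)^i,\qquad U_0=\bar u,\qquad U_{j+1}=K_b\bigl[f+bU_j-Q(U_j)\bigr].
\]
Suppose that $\|U_j-u_f\|_\infty\le C\eta$. Taylor's theorem gives $\|Q(U_j)-g(U_j)\|_\infty\le C\eta^r$. Both $U_j$ and $u_f$ are within $C\delta$ of $u_{f_0}$, so $|g'-b|\le C\delta$ between their values. Since $u_f=K_b[f+bu_f-g(u_f)]$, we obtain
\[
\|U_{j+1}-u_f\|_\infty\le C\delta\|U_j-u_f\|_\infty+C\eta^r .
\]
For large $n$, the supposition therefore passes from $j$ to $j+1$. Because $\eta$ is a fixed power of $\delta$, there is a $j$ independent of $n$ with $\|U_j-u_f\|_\infty\le C\eta^r$. Then $F^\nu=Q(U_j)$ is within $C\eta^r$ of $g(u_f)$.

Only a bounded number of sums, products and applications of $K_b$ were used, and $\|K_bf(y)\|_A\le C$ by (A3). Hence $\|F^\nu(y)\|_{A(Y_\nu)}\le e^{Cn}$. Finally, put $F=\sum_\nu\pi_\nu F^\nu$. Any Fourier representation of $F^\nu(y)$ on $Y_\nu$ can be used in this product, because $\pi_\nu$ vanishes elsewhere. Proposition~\ref{partition} and (A1) complete the proof.\qed

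\subsection{Proof of Theorem~\ref{thmU}}
Put $h_l=h^{r^l}$. We show by induction on $l=0,\dots,L-1$ that some network with $l$ hidden layers and $e^{O(n)}$ neurons computes a feature map for which every cell has an $h_l$-predictor. Lemma~\ref{first} is the case $l=0$.

Suppose that the claim holds for $l$, and take $F$ from Proposition~\ref{correct}. Then $K(f-F_f)$ is uniformly within $Ch_{l+1}$ of $u_f$, and its point values have $A$-norm at most $e^{Cn}$. Take a grid in $\Omega$ with spacing at most $h_{l+1}$ and at most $n^C$ points. By Lemma~\ref{sample}, one more hidden layer computes the values of $K(f-F_f)$ on this grid to within $e^{-n}$. The same layer passes on $\fD f$, using $t=t_+-t_-$. These outputs form the new feature map.

Let $\bar u_f$ be the piecewise multilinear interpolant of the computed values. It is within $Ch_{l+1}$ of $u_f$, because the solutions are uniformly Lipschitz. Each $\bar u_f(y)$ is bounded and linear in the new features. By (A3), $\bar u$ is an $h_{l+1}$-predictor. This completes the induction.

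For $l=L-1$, Proposition~\ref{correct} gives $F$ with $\|F_f-g(u_f)\|_\infty\le Ch_L$. Let $s_1,s_2,\dots$ be the orthonormal sine eigenfunctions of the Dirichlet Laplacian, ordered by eigenvalue. The functions $f-g(u_f)$ are bounded in $H^{1/4}(\Omega)$, which is the domain of $(-\Delta)^{1/8}$. So their sine expansions converge in $L^2$ at the rate $p^{-1/(4d)}$. By \eqref{K}, some $p\le n^C$ gives
\begin{equation}\label{out}
\Bigl\|u_f-\sum_{i=1}^p\langle f-F_f,s_i\rangle\,Ks_i\Bigr\|_{H^2}\le Ch_L .
\end{equation}
The coefficients are bounded and have $A$-norm at most $e^{Cn}$. The $L$-th hidden layer computes them to within $e^{-n}$, by Lemma~\ref{sample}.

Each $Ks_i$ is a multiple of a product of sines. It is within $e^{-n}$ in $H^2$ of a Taylor polynomial of degree $n^C$. A $\sigma_2$-NN of size $n^{O(1)}$ represents this polynomial exactly, since $t^2=\sigma_2(t)+\sigma_2(-t)$. These replacements add an error $O(pe^{-n})$. The branch networks have $e^{O(n)}$ parameters in total, even if each has its own copy of the earlier layers. It remains to take $n=\lfloor c\log N\rfloor$.\qed

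\subsection{Proof of Remark~\ref{logdepth}}
Let $\tilde g$ be the piecewise linear interpolant of $g$, with mesh $\varepsilon$, on an interval containing all solution values. Extend it by constants. Its slopes lie in $[0,b]$ for a constant $b$. Let $\Pi$ be the $L^2$ projection onto piecewise constants on cubes of side $\asymp\varepsilon$.

The map $U\mapsto\Pi K_b[f+bU-\tilde g(U)]$ contracts $L^2$ with factor $b/(b+d\pi^2)$, and it moves $u_f$ by $O(\varepsilon)$. Starting from $0$, we reach the accuracy $O(\varepsilon)$ in $O(\log(1/\varepsilon))$ steps. Each step is a $\sigma_1$ layer of width $\varepsilon^{-O(1)}$. Now use $F_f=\tilde g(U)$ as in \eqref{out}, with $m$, $p$ and the trunk size at most $\varepsilon^{-C}$.\qed

\section{Proofs of the Lower Bound}

\subsection{Proof of Proposition~\ref{embed}}
\emph{The base state.} Choose disjoint closed cubes $I$ and $J$ in the interior of $\Omega$. Let $\psi_I$ and $\psi_J$ be smooth cutoffs with values in $[0,1]$ and disjoint interior supports, equal to $1$ on $I$ and $J$ respectively. Let $\chi$ be any smooth probability density supported in $J$. Put
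\[
u_0=t_0\psi_I^{\lceil s\rceil+1},\qquad f_0=-\Delta u_0+g(u_0),\qquad b=g'(u_0),\qquad w_*=-\Delta\psi_J .
\]
The function $f_0$ has compact support and $\lceil s\rceil$ continuous derivatives. Fix $t_0>0$ so small that $\|f_0\|_{H^s}\le M/2$. Since $g'(0)=0$, the potential $b$ vanishes near the support of $\psi_J$, and so $K_bw_*=\psi_J$. Put $\gamma=g''(t_0)>0$.

\emph{Proof of (i).} Divide $I$ into $\lceil(2n)^{1/d}\rceil^d$ equal cubes and select $2n$ of them. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$. Let $\varphi_i$ be its rescaled copy on the $i$-th cube, multiplied by $c_0\delta$, where $0<c_0\le1$. Define
\[
w_\alpha=\sum_{i=1}^{2n}\Bigl[\alpha_i\bigl(-\Delta+g'(t_0)\bigr)\varphi_i+\frac\gamma2\alpha_i^2\varphi_i^2\Bigr].
\]
These functions span at most $4n$ dimensions. The supports of the $\varphi_i$ are disjoint, so $\|w_\alpha\|_{H^j}\le C_jc_0\delta n^{(j+2)/d}$ for integers $j\ge0$. Interpolation gives $\|w_\alpha\|_{H^s}\le Cc_0$. We fix $c_0$ so that this is at most $M/8$.

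\emph{Proof of (ii).} For $f=f_{\alpha,\beta}$, the function $v=K_b(f-f_0)$ equals $v_1+v_2$, where
\[
v_1=\sum_i(\alpha_i-\beta_i)\varphi_i=O(\delta),\qquad v_2=\frac\gamma2K_b\sum_i(\alpha_i^2+\beta_i^2)\varphi_i^2=O(\delta^2).
\]
The function $v_1$ is supported where $u_0=t_0$, and $g$ is smooth near $t_0$. Hence
\[
R(v)=R(v_1)+O(\delta^3)=\frac\gamma2\sum_i(\alpha_i-\beta_i)^2\varphi_i^2+O(\delta^3).
\]
Lemma~\ref{expand}(iii) now gives
\[
u_{\alpha,\beta}=u_0+v_1+\gamma\sum_i\alpha_i\beta_iK_b\varphi_i^2+O(\delta^3).
\]
On $J$ we have $u_0=v_1=0$. Since $\delta^3\le h$, statement (ii) holds with $a_i=\gamma h^{-1}K_b\varphi_i^2$.

\emph{Proof of (iii).} We have $\int\varphi_i^2\asymp\delta^2/n=h$. The Green's function lies between two positive constants when one point is in $I$ and the other is in a small fixed neighborhood of the support of $\psi_J$. On that neighborhood, $c\le a_i\le C$ and $a_i$ is harmonic. So the derivatives of $\psi_Ja_i$ of each order are bounded uniformly in $i$ and $n$. Expand $\psi_Ja_i$ in a real Fourier series on $\T^d$, with the modes ordered by frequency.

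\emph{Proof of (iv).} The equation gives $\int u_f\Delta\chi=\int\chi\,g(u_f)-\int\chi f$. A difference of order $k\ge2$ removes the last term. So it suffices to show, uniformly for $f=f_{\alpha,\beta}$ and $y\in J$, that
\begin{equation}\label{diff}
h^{-r}\sum_{j=0}^k(-1)^{k-j}\binom kj g\bigl(u_{f+jhw_*}(y)\bigr)=\Theta(\tau)+o(1),\qquad\tau=u_f(y)/h .
\end{equation}

The map $u\mapsto u+Kg(u)$ on $C(\Omega)$ is of class $C^r$ and sends $u_f$ to $Kf$. By \eqref{K}, its derivative at $u_0$ has the inverse $\mathrm{Id}-K_bb$. The inverse function theorem and Lemma~\ref{expand}(ii) show that $u_f$ is a $C^r$ function of $Kf$ near $Kf_0$. Thus, for $0\le t\le kh$,
\[
u_{f+tw_*}(y)=P(t)+O(h^r),
\]
where $P$ is a polynomial of degree at most $k-1$ with bounded coefficients. Moreover, $P(0)=h\tau=O(\delta)$ and $P'(0)=K_bw_*(y)+o(1)=1+o(1)$. Since $g'(0)=0$, replacing $u_{f+tw_*}(y)$ by $P(t)$ changes the value of $g$ by $o(h^r)$.

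Put $Q(t)=P(ht)/h$ on $[0,k]$. Then $Q=\tau+t+o(1)$, $Q'=1+o(1)$ and $Q^{(i)}=O(h^{i-1})$ for $i\ge1$. By the homogeneity of $g$, the left side of \eqref{diff} is the $k$-th unit difference of $g\circ Q$ at $0$, up to $o(1)$.

If $|\tau|\le k+2$, then \eqref{diff} follows from the continuity of $g$. Otherwise $|Q|\ge1$ on $[0,k]$, and Fa\`a di Bruno's formula gives
\[
(g\circ Q)^{(k)}(t)=g^{(k)}(Q)(Q')^k+\sum_{i=1}^{k-1}O\bigl(|\tau|^{r-i}h^{k-i}\bigr)=g^{(k)}(\tau+t)+o(1).
\]
Here we used $|\tau|^{r-i}h^{k-i}\le|h\tau|^{k-i}=o(1)$, and the fact that $g^{(k)}$ is bounded and uniformly continuous on $\{|t|\ge1\}$. The integral formula for the $k$-th difference yields \eqref{diff}.\qed

\subsection{Proof of Lemma~\ref{lift}}
Write $\alpha_T=\prod_{i\in T}\alpha_i$. These functions form an orthonormal basis of $L^2(\{\pm1\}^{2n})$. Let $\Pi$ be the orthogonal projection onto the span of the columns $\mathbf W(\cdot,\beta)$. Then $\sum_T\|\Pi\alpha_T\|^2=\rank\mathbf W$. A uniformly random set $S$ of size $n$ contains $T$ with probability at most $2^{-|T|}$. Hence some $S$ satisfies
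\[
\sum_{T\subset S,\,|T|>q}\|\Pi\alpha_T\|^2\le2^{-q}\rank\mathbf W .
\]
For $T\subset S$, put $W_T=\E_\beta[\mathbf W(\cdot,\beta)\beta_T]$, where $\beta$ is uniform on $\{\pm1\}^S$ and zero elsewhere. These functions lie in the range of $\Pi$, and Parseval's identity gives $\sum_T\|W_T\|^2\le B^2$.

The coefficient of $\xi_T$ in $\E_\alpha\mathbf W(\alpha,\xi\alpha)$ is $\langle W_T,\alpha_T\rangle=\langle W_T,\Pi\alpha_T\rangle$. By the Cauchy--Schwarz inequality, the absolute values of the coefficients with $|T|>q$ sum to at most $B(2^{-q}\rank\mathbf W)^{1/2}$. Discard these terms.\qed

\subsection{Proof of Lemma~\ref{squeeze}}
Put $\mu_l(\xi)=\sum_{i\in S}\xi_ia_{il}$ and $\va_i=(a_{il})_{l\le n}$. The modes with $l>n$ contribute at most $Cn\sum_{l>n}l^{-4}\le C$ to the norm in (ii), so we only consider $l\le n$. Norms and inner products below refer to the uniform measure on $\{\pm1\}^S$. Let $Z_i$ be multiplication by $\xi_i$, and let $X_i$ be the operator that flips the $i$-th variable.

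\emph{A test vector.} On the box $|\lambda_l|\le\pi l^2/(2\Lambda)$, $l\le n$, define $\rho(\lambda)=\prod_l\cos(\Lambda\lambda_l/l^2)\ge0$. On this box, $|\lambda\cdot\va_i|\le C_1/\Lambda\le\pi/8$ for large $\Lambda$. All integrals below are over the box. Put
\[
\Psi(\xi)=\int\rho(\lambda)e^{\I\lambda\cdot\mu(\xi)}\dd\lambda,\qquad\Gamma(\lambda)=\prod_{i\in S}\cos(\lambda\cdot\va_i).
\]
The function $\Psi$ is real, and $\Gamma(\lambda-\lambda')>0$ for $\lambda,\lambda'$ in the box. Averaging over $\xi$ gives
\[
\|\Psi\|^2=\iint\rho(\lambda)\rho(\lambda')\Gamma(\lambda-\lambda')>0,\qquad
\|\mu_l\Psi\|^2=-\iint\rho(\lambda)\rho(\lambda')\,\partial_l^2\Gamma(\lambda-\lambda').
\]
In the second integral, integrate by parts twice in $\lambda_l$. The first boundary term vanishes because $\rho=0$ on the boundary. The second is nonpositive, because $\Gamma>0$ and the outward derivative of $\rho$ is nonpositive. Since $-\partial_l^2\rho=\Lambda^2l^{-4}\rho$, we obtain
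\begin{equation}\label{s1}
\|\mu_l\Psi\|\le\Lambda l^{-2}\|\Psi\| .
\end{equation}
Next, all the cosines in the following integral lie in $(0,1]$, so
\[
\langle X_i\Psi,\Psi\rangle=\iint\rho(\lambda)\rho(\lambda')\cos\bigl((\lambda+\lambda')\cdot\va_i\bigr)\prod_{j\ne i}\cos\bigl((\lambda-\lambda')\cdot\va_j\bigr)\ge\cos(2C_1/\Lambda)\|\Psi\|^2 .
\]
It follows that
\begin{equation}\label{s2}
\|X_i\Psi-\Psi\|\le(2C_1/\Lambda)\|\Psi\| .
\end{equation}
From now on, normalize $\Psi$ so that $\|\Psi\|=1$.

\emph{Rotation.} The operators $Z_i$ and $X_i$ are symmetric anticommuting involutions, and operators with different indices commute. Hence $U_\theta=\prod_i\exp(\theta Z_iX_i/2)$ is orthogonal, and
\[
U_\theta^*Z_iU_\theta=\cos\theta\,Z_i+\sin\theta\,X_i .
\]
Define $\mathbb P_\theta(\xi)=2^{-n}(U_\theta\Psi)(\xi)^2$. For $T\subset S$,
\[
\E_\theta\,\xi_T=\Bigl\langle\Psi,\prod_{i\in T}(\cos\theta\,Z_i+\sin\theta\,X_i)\Psi\Bigr\rangle,
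\]
which proves (i). By \eqref{s1} and \eqref{s2},
\begin{align*}
\Bigl(\E_\theta\Bigl|\mu_l-\sin\theta\sum_ia_{il}\Bigr|^2\Bigr)^{1/2}
&=\Bigl\|\cos\theta\,\mu_l\Psi+\sin\theta\sum_ia_{il}(X_i\Psi-\Psi)\Bigr\|\\
&\le\Lambda l^{-2}+Cl^{-4}|\tau|/\Lambda .
\end{align*}
Summing over $l$, with $|e_l|\le1$ and Minkowski's inequality, proves (ii).\qed

\end{document}
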